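# Exact Asymptotics of Long Cache Lines

Claude

*Autonomous unpublished manuscript*

## The Dickman Law for Markovian Requests and Phase-Type TTLs, and a Capacity Threshold for LRU

### Abstract

The miss process of a line of TTL caches has an exact Markovian representation, but its size grows exponentially with the number $n$ of caches. We show that the process has a universal limit. Let the requests be any irreducible Markov arrival process, and let the caches be identical, with phase-type TTLs under the $\mathcal R$, $\Sigma$ or $\min(\Sigma,\mathcal R)$ policy. Let $b_n$ be the mean of the largest of $n$ TTLs. The inter-miss times of the $n$-th cache, divided by $b_n$, become independent with Dickman's function as their tail. The miss rate is asymptotic to $e^{-\gamma}/b_n$, where $\gamma$ is Euler's constant. The result also holds for renewal requests with finite mean, and for a class of heterogeneous lines whose largest TTL is concentrated and grows gradually.

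We then consider lines of LRU caches under Poisson requests, where each cache stores a fraction $\theta$ of a catalogue whose size tends to infinity. For equally popular objects, the miss probability vanishes along the line if and only if $\theta\ge e^{-\gamma}$. In that case, too, no line of any length beats a single cache that is $e^\gamma\approx1.78$ times as large as one of its nodes.

## 1 Introduction

A Time-to-Live (TTL) cache turns a stream of requests into a thinner stream of misses, which is the input of the next cache. This input-output operation is the central difficulty in the analysis of cache networks. Berger, Gland, Singla and Ciucu [2] described it exactly for three policies driven by stopping times. They proved that Markov arrival processes (MAPs) are closed under it when the TTLs are phase-type (PH). Every cache multiplies the number of states, however, so the description does not reveal what many caches do together. They asked for insight into large heterogeneous networks, and in particular for an analytical check of the observation that caching at the edge is nearly as good as caching everywhere [9].

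In this paper we address both questions for lines, in two parts.

The first part is a limit theorem. Consider any irreducible MAP, for instance the output of a tree of caches. Feed it to a line built, in any order, from finitely many types of caches with PH TTLs. The rescaled miss process converges to a single renewal process, whose gaps have Dickman's function as their tail. The limit forgets the request rate, the correlations of the requests, the policies and the order of the caches. The miss rate satisfies
$$\text{miss rate}\ \sim\ \frac{e^{-\gamma}}{\mathbb E[\max(T_1,\dots,T_n)]},$$
where $T_k$ is the TTL of the $k$-th cache. A line is therefore governed by the maximum of its TTLs. The usual Poisson approximation, applied to exponential TTLs, predicts their sum.

The second part concerns capacity-driven LRU caches of equal size, under Poisson requests and in the limit of a large catalogue. If each cache holds at least a fraction $e^{-\gamma}\approx0.5615$ of the catalogue, a long line absorbs all the traffic, for every popularity law with finite mean. For equally popular objects this threshold is exact, and below it the whole line is no better than one cache of $e^\gamma$ times the size of a node.

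Both parts use the logarithm of the determinant of the transformed miss kernel. It is the transform of a measure that is asymptotic to $dx/x$ for every input we consider, and the caches erase this measure from the left. For non-renewal requests a determinant does not identify the process. The main additional step is to show that the part of the measure not yet erased forces the line to forget the hidden state of the input.

Section 2 describes the model and earlier work, and Section 3 gives the definitions. Section 4 proves the limit theorem. Section 5 treats LRU lines, and Section 6 concludes. The longer estimates are in the Appendix.

## 2 Cache Models and Related Work

Requests enter cache $C_1$, and the misses of $C_{k-1}$ are the requests of $C_k$. Every cache at which a request misses stores the object at once. We use the three policies of [2].

1. *Policy $\mathcal R$*: a new timer is drawn at every request.
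2. *Policy $\Sigma$*: a new timer is drawn at every miss.
3. *Policy $\min(\Sigma,\mathcal R)$*: one timer of each kind runs, and the first to expire evicts the object.

Timers are independent of each other and of the requests. Their laws may depend on the cache.

Fofack et al. [11] gave a transform recursion for lines of $\mathcal R$ caches with renewal requests. Berger et al. [2] covered all three policies and MAPs. Elsayed and Rizk [6] added fetch delays and reduced the state space of symmetric trees. These works evaluate a given finite network. The formulas for longer lines in Gallo et al. [13] and Martina et al. [16] rest on independence approximations for the misses.

The link between LRU and deterministic $\mathcal R$ timers is due to Fagin [8] and Che et al. [4]; see also [12, 15]. Bianchi et al. [3] applied it to cascades.

Our first theorem is a counterpart for caches of the theorem of Mountford and Prabhakar [17], by which the departures from a long stable series of $\cdot/M/1$ queues become Poisson. The closest earlier work, however, concerns the coalescence of intervals. The limit law that we find was computed by Derrida, Godrèche and Yekutieli [5] for the paste-all model. Faggionato, Martinelli, Roberto and Toninelli [7] proved convergence to it for hierarchical coalescence processes started from renewal configurations with finite mean. We take from that literature the idea of linearizing the recursion by a logarithm.

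For renewal requests and deterministic $\mathcal R$ timers, our Theorem 1 is close to Theorem 2.19 of [7]. The other cases differ in three ways.

- In [7] each epoch removes all lengths in a prescribed range, and only those lengths are active. A random TTL can remove a gap of any length, and usually removes very few.
- Under $\Sigma$, a hit depends on the distance to the last miss rather than on a single gap.
- Our input need not be a renewal process or a mixture of renewal processes.

We know of no earlier limit law for cache lines with Markovian requests, and no earlier identification of the LRU threshold.

## 3 Roadmap

We write
$$E_1(s)=\int_1^\infty \frac{e^{-sx}}x\,dx,\qquad \operatorname{Ein}(s)=\int_0^1\frac{1-e^{-sx}}x\,dx=\gamma+\ln s+E_1(s).$$
Dickman's function $\rho$ is continuous, equals $1$ on $[0,1]$, and satisfies $x\rho'(x)=-\rho(x-1)$ for $x>1$. Its Laplace transform is $e^{\gamma-\operatorname{Ein}(s)}$ [18, Chapter III.5]. Hence a variable $X$ with $\mathbb P(X>x)=\rho(x)$ satisfies
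$$\mathbb E[e^{-sX}]=1-e^{-E_1(s)},\qquad \mathbb E[X]=e^\gamma. \tag{1}$$

### 3.1 Lines of TTL Caches with Markovian Arrivals

Let $a_k^\Sigma(x)$ and $a_k^{\mathcal R}(x)$ be the probabilities that the two timers of $C_k$ are at least $x$. An absent timer is infinite. Let $T_k$ be the minimum of the two timers, and put $a_k(x)=\mathbb P(T_k\ge x)$.

Suppose that a miss is followed by requests with gaps $X_1,X_2,\dots$ and partial sums $S_l$. The index $\tau$ of the next miss satisfies
$$\mathbb P(\tau>l\mid X)=a_k^\Sigma(S_l)\prod_{t\le l}a_k^{\mathcal R}(X_t). \tag{2}$$

**Definition 1 (Input and Miss Processes).** The requests form a Markov renewal process with $d<\infty$ states. After a request in state $i$, the next one has gap in $dx\subset(0,\infty)$ and state $j$ with probability $F_0(i;dx,j)$. A miss of $C_k$ restarts all timers of $C_1,\dots,C_k$, so these misses form a Markov renewal process on the same states. We denote its kernel by $F_k$.

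The input is *regular* if $d=1$, or if, for $k=0$ or for $k=1$, all the measures $F_k(i;\cdot,j)$ are equivalent to Lebesgue measure on $(0,\infty)$.

We assume throughout that the gaps under every $F_k$ have finite mean, that is, no cache absorbs all the traffic. With PH timers this follows from the same property of $F_0$. We write $m_k$ for the stationary mean gap, so that $1/m_k$ is the miss rate.

Every irreducible MAP $(\mathbf D_0,\mathbf D_1)$ is regular when $C_1$ has PH timers. To see this, keep only the states that can be entered at a request. Then $\sum_{l\ge1}F_0^{*l}$ has the positive density $e^{(\mathbf D_0+\mathbf D_1)x}\mathbf D_1$. The kernel $F_1$ has the same null sets, because (2) gives $\mathbb P(\tau=l\mid X)>0$ for every $l$.

**Definition 2 (Gradual Line).** Let $T_n^*=\max_{k\le n}T_k$, with the $T_k$ independent, and let $b_n=\mathbb E[T_n^*]<\infty$. The line is *gradual* if $b_n\to\infty$, if $T_n^*/b_n\to1$ in $L^2$, and if one of the following holds.

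- **(A)** $\bar T_n/b_n\to0$ in probability. Here $\bar T_n$ is the $\mathcal R$ timer of $C_n$ if it has one, and its $\Sigma$ timer otherwise.
- **(B)** All caches use $\mathcal R$ with deterministic timers, and $b_{n+1}/b_n\to1$.

Case (A) also implies $b_{n+1}/b_n\to1$, since $T_{n+1}^*=\max(T_n^*,T_{n+1})$. In both cases the index
$$n(z)=\min\{n:b_n\ge z\}$$
therefore satisfies $b_{n(z)}\sim z$, and $T^*_{n(z)}/z\to1$ in $L^2$. Our first objective is the limit of $F_n$ on the scale $b_n$.

### 3.2 Lines of LRU Caches with Poisson Arrivals

**Definition 3 (LRU Line).** There are $N$ objects, requested according to independent Poisson processes. Their rates are independent copies of a variable $\lambda>0$ with finite mean. Every cache holds $\lfloor\theta N\rfloor$ objects, where $0<\theta<1$, and evicts the least recently used one. In any stationary regime, $M_n^{(N)}$ denotes the expected total miss rate of $C_n$ divided by $N\mathbb E[\lambda]$. The *miss probability of the line* is $M_n=\lim_{N\to\infty}M_n^{(N)}$.

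The limit exists by Lemma 7. The equivalent timers are now determined by the capacity. Our second objective is to decide whether they grow without bound.

## 4 Lines of TTL Caches

**Theorem 1 (Dickman Law).** *Consider a gradual line with regular input. As $n\to\infty$, any fixed number of consecutive inter-miss times of $C_n$, divided by $b_n$, converge jointly in law to independent variables with tail $\rho$. Moreover,*
$$\frac1{m_n}\sim\frac{e^{-\gamma}}{b_n}.$$

In the setting of [2] the hypotheses are automatic.

**Corollary 1 (MAP-PH Lines).** *Let the input be an irreducible MAP, or a renewal process with finite mean. Let each cache be of one of finitely many types, each having one of the three policies and PH timers. Then Theorem 1 applies, with*
$$b_n\sim\max_t\frac{\ln n_t}{\xi_t}.$$
*Here type $t$ occurs $n_t$ times among the first $n$ caches, and $\xi_t$ is the exponential decay rate of the tail of its TTL.*

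*Proof.* A minimum of PH variables is PH, and a PH tail is $e^{-(\xi+o(1))x}$ with $0<\xi<\infty$. The maximum of $r$ copies, divided by $\ln r$, thus tends to $1/\xi$ in $L^2$. Taking the maximum over the types gives Definition 2 with (A). □

The proof of Theorem 1 has three steps. We define a measure on which a cache acts additively, compute the limit of its transform, and show that the hidden state is forgotten.

### 4.1 The Harmonic Measure of a Miss Process

We first follow the first miss from cache to cache. Define a Markov chain $(Z_k,J_k)$ as follows. Given $(Z_{k-1},J_{k-1})=(x,j)$, start $C_k$ with a miss at time $0$. Give it a request at time $x$ in state $j$, and continue the requests with the kernel $F_{k-1}$. Let $(Z_k,J_k)$ be the time and state of the next miss. Each stage uses fresh randomness.

The chain stays where it is if $T_k<x$. Otherwise it *jumps*, by at least an independent gap with law $F_{k-1}(j;\cdot)$. Started from $F_0(i;\cdot)$, it has law $F_k(i;\cdot)$ at stage $k$. Its transitions do not depend on $i$.

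This gives a uniform comparison of the rows. For every $\varepsilon>0$ there is $c>0$ such that, for all $k\ge1$, all $i,i'$, and every measurable set $V$ of gap-state pairs,
$$F_k(i;V)\ge\varepsilon\quad\Longrightarrow\quad F_k(i';V)\ge c. \tag{3}$$
Indeed, the rows of $F_1$ are equivalent. Thus $F_1(i;\cdot)$ is at most a constant multiple of $F_1(i';\cdot)$ plus a measure of mass $\varepsilon/2$. Markov transitions preserve this inequality.

We regard kernels as matrices of measures and denote Laplace transforms by hats. Define
$$H_k=\sum_{l\ge1}\frac{\operatorname{tr}F_k^{*l}}l,\qquad \Phi_k(s)=\det\bigl(I-\hat F_k(s)\bigr)=e^{-\hat H_k(s)}\quad(s>0).$$
For $d=1$, $H_k$ is the harmonic renewal measure of [14].

Let $A_k(i;dx,j)$ be the expected number of hits of $C_k$ in $dx$ and in state $j$, between a miss at time $0$ in state $i$ and the next miss. The first hit contributes $B_k(i;dx,j)=a_k(x)F_{k-1}(i;dx,j)$.

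**Lemma 1 (Harmonic Measure).** *For every fixed $k\ge1$ the following hold.*

*(a) $I-\hat F_k=(I+\hat A_k)(I-\hat F_{k-1})$. For an $\mathcal R$ cache,*
$$H_{k-1}-H_k=\sum_{l\ge1}\frac{\operatorname{tr}B_k^{*l}}l\ \ge 0. \tag{4}$$

*(b) $\Phi_k(0)=0$ and $\Phi_k'(0)=\kappa_km_k$. Here $\kappa_k=\det(I-P_k+\mathbf 1\pi_k)>0$, where $P_k=\hat F_k(0)$ has stationary vector $\pi_k$.*

*(c) $\int_0^b x\,H_k(dx)\sim b$ as $b\to\infty$. If $d>1$, then $H_k(dx)\ge c\,dx/x$ on a half-line, for some $c>0$.*

Part (c) is the source of universality: at large scales, $H_k$ does not depend on the request rate.

*Proof.* (a) The successor of the initial miss, or of a hit, is either a hit or the next miss. Thus $(I+A_k)*F_{k-1}=A_k+F_k$. Under $\mathcal R$, (2) gives $I+\hat A_k=(I-\hat B_k)^{-1}$, and taking determinants gives (4).

(b) If $d>1$, regularity provides arbitrarily long gaps between any two states. Such a gap passes $k$ caches with positive probability, so $P_k$ is positive. The adjugate of $I-P_k$ is then $\kappa_k\mathbf 1\pi_k$, and Jacobi's formula gives the derivative.

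(c) The measure $xH_k(dx)$ has transform $\Phi_k'(s)/\Phi_k(s)\sim1/s$ as $s\downarrow0$. Karamata's Tauberian theorem [10, XIII.5] gives the first claim.

For the second, put $U=\sum_{l\ge0}F_k^{*l}$. Then
$$xH_k=\operatorname{tr}\bigl((xF_k)*U\bigr)\ge(xF_k)_{11}*U_{11}.$$
Here $U_{11}$ is the renewal measure of an absolutely continuous law with finite mean. By Stone's decomposition [1, VI.1], it dominates a measure whose density has a positive limit at infinity. □

If $\Lambda=H_k-H_n$ is a finite signed measure, the definitions give
$$\Phi_n(s)=\Phi_k(s)\,e^{\hat\Lambda(s)},\qquad \Phi_n'(0)=\Phi_k'(0)\,e^{\Lambda(0,\infty)}. \tag{5}$$

### 4.2 The Limit of the Determinant

Let $p_n(x)=\max_iF_n(i;(0,x])$, summing over the final state. It is nonincreasing in $n$. The next two lemmas say that the line erases the harmonic measure below $b_n$ and hardly changes it above $b_n$. They are proved in Appendix A.

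**Lemma 2 (Short Gaps).** *For every $\varepsilon>0$, $p_n((1-\varepsilon)b_n)\to0$.*

**Lemma 3 (Long Gaps).** *There is $k_0\ge1$ such that, for $n>k_0$,*
$$H_n=H_{k_0}-\Gamma_n-\Delta_n,$$
*where $\Gamma_n$ is a finite positive measure and $\Delta_n$ a finite signed measure. For every $\varepsilon>0$,*
$$\Gamma_n\bigl((1+\varepsilon)b_n,\infty\bigr)\to0,\qquad \int x\,|\Delta_n|(dx)=o(b_n).$$

**Lemma 4 (Determinant).** *We have $\kappa_nm_n/b_n\to e^\gamma$ and $\Phi_n(s/b_n)\to e^{-E_1(s)}$ for all $s>0$. For every initial state, the variables $Z_n/b_n$ are tight.*

*Proof.* Put $\Lambda_n=H_{k_0}-H_n$ and $w(x)=1-e^{-sx/b_n}$, so that $w(x)\le\min(1,sx/b_n)$. We split $\int w\,d\Lambda_n$ at $(1\pm\varepsilon)b_n$.

- On the lower part, $H_n$ has mass at most $-d\ln\bigl(1-p_n((1-\varepsilon)b_n)\bigr)\to0$. By Lemma 1(c), the contribution tends to $\int_0^{1-\varepsilon}(1-e^{-sx})\,dx/x$.
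- On the upper part, the contribution tends to $0$ by Lemma 3.
- On the middle part, $-|\Delta_n|\le\Lambda_n\le H_{k_0}$. The contribution lies between $-o(1)$ and $\ln\frac{1+\varepsilon}{1-\varepsilon}+o(1)$.

Hence $\int w\,d\Lambda_n\to\operatorname{Ein}(s)$. Since $\Phi_{k_0}(s/b_n)\sim\Phi_{k_0}'(0)s/b_n$, equation (5) gives
$$\Phi_n(s/b_n)=(1+o(1))\,\frac{\kappa_nm_n}{b_n}\,e^{-\gamma-E_1(s)}. \tag{6}$$

Let $\sigma$ be the largest row sum of $\hat F_n(s/b_n)$. The series for $H_n$ gives
$$(1-\sigma)^d\le\Phi_n(s/b_n)\le1. \tag{7}$$
By Lemma 2, $\sigma\le e^{-s/2}+o(1)$. Taking $s$ large in (6) and (7) yields $\kappa_nm_n/b_n\to e^\gamma$. The limit of $\Phi_n$ follows.

Finally, (7) shows that for each $n$ some initial state satisfies
$$\mathbb E[1-e^{-sZ_n/b_n}]\le e^{-E_1(s)/d}+o(1).$$
For that state, $\mathbb P(Z_n>b_n/s)$ is at most twice the right side. Since $E_1(s)\to\infty$ as $s\downarrow0$, tightness for all states follows from (3). □

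For renewal requests, Lemma 4 already proves Theorem 1.

### 4.3 Loss of the Hidden State

Assume $d>1$. On the scale $b_n$ the timers act almost deterministically, so they supply little randomness for a coupling. We obtain it from the harmonic measure instead. We write $|V|$ for Lebesgue measure.

**Lemma 5 (Spreading).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $z$. Suppose that $b_n\le z$, and that at stage $n$ the chain is at $(x,j)$ with $|x-z|\le z/100$. Then*
$$\mathbb P\bigl(Z_{n(2z)}\in V\bigr)\ge c$$
*for every Borel set $V\subset[2.3z,2.7z]$ with $|V|\ge\varepsilon z$.*

*Proof.* First let $V'\subset[1.1b_k,1.9b_k]$ satisfy $|V'|\ge\varepsilon b_k/2$. By Lemmas 1(c) and 3, $H_k(V')$ is bounded below by a positive constant, uniformly for large $k$.

If $l\ge2$ gaps sum to at most $1.9b_k$, all but one of them are at most $0.95b_k$. Therefore
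$$H_k(V')-\operatorname{tr}F_k(V')\le d\sum_{l\ge2}p_k(0.95b_k)^{l-1}\to0.$$
So some row of $F_k$ gives $V'$ a mass bounded below. By (3), there is $c'>0$ such that
$$F_k(j;V')\ge c'\quad\text{for all }j\text{ and all large }k. \tag{8}$$

Now condition on the timers $T_k$ used by the chain, completed by independent copies for $k\le n$. With probability $1-o(1)$, uniformly in $n$,
$$T^*_{n(0.98z)}<0.99z,\qquad T_n^*<1.01z\le T^*_{n(1.02z)},\qquad T^*_{n(2z)}<2.1z.$$
On this event the first jump occurs at a stage $k$ with $0.98z\le b_{k-1}<1.02z$. Moreover,
$$V-x\subset[1.29z,1.71z]\subset[1.1b_{k-1},1.9b_{k-1}].$$
By (8), the request that follows $x$ lies in $V$ with probability at least $c'$.

If $C_k$ is a $\Sigma$ cache, this request misses because $T_k<2.1z$. Otherwise it misses whenever the fresh $\mathcal R$ timer is below $1.29z$. That has probability $1-o(1)$ in both cases (A) and (B). The chain is then at or beyond $2.3z$, and it does not jump again up to stage $n(2z)$. □

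**Lemma 6 (Loss of Memory).** *For all $i,i'$, the total variation distance $\delta_n$ between $F_n(i;\cdot)$ and $F_n(i';\cdot)$ tends to $0$.*

*Proof.* The sequence $\delta_n$ is nonincreasing. Fix $K\ge1$, and take two copies of the chain at a large stage $n$, both with positions in $[0.99b_n,Kb_n]$. We show that they can be made to merge with probability at least $c(K)>0$.

A copy at $x$ satisfies the hypothesis of Lemma 5 with $z=\max(x,b_n)$. For any $u\in[2.4,2.6]$, the lemma brings it within one percent of $uz$, with probability bounded below. The hypothesis then holds again with $uz$ in place of $z$.

The intervals $[2.4^r,2.6^r]$, $r\ge1$, cover a half-line $[L,\infty)$. A bounded number of such steps therefore brings either copy within one percent of $\bar z=LKb_n$. Apply Lemma 5 once more. At the common stage $n(2\bar z)$, both position laws give mass at least $c_1(K)>0$ to every Borel subset of $[2.3\bar z,2.7\bar z]$ of length at least $0.2\bar z$.

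Split this interval by a Hahn decomposition of the difference of the two laws. One part has length at least $0.2\bar z$, so the laws have a common component of mass at least $c_1(K)$. We can thus make the two positions equal with that probability.

From then on, use the same timers for both copies. They eventually jump together, because $T_k^*\to\infty$. Any two rows of any $F_k$, $k\ge1$, overlap at least as much as the corresponding rows of $F_1$, which are equivalent. With probability bounded below, the copies thus receive the same next gap and state. They then merge.

Given $\varepsilon>0$, use Lemmas 2 and 4 to choose $K$ such that, for large $n$, each row puts mass at most $\varepsilon$ outside $[0.99b_n,Kb_n]$. Starting from a maximal coupling at stage $n$, we get
$$\lim_k\delta_k\le\delta_n-c(K)(\delta_n-2\varepsilon).$$
Letting $n\to\infty$ gives $\lim_k\delta_k\le2\varepsilon$. □

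*Proof of Theorem 1.* By Lemma 6, $P_n-\mathbf 1\pi_n\to0$, so $\kappa_n\to1$. Lemma 4 now gives $m_n/b_n\to e^\gamma$.

Likewise, $\hat F_n(s/b_n)$ is within $o(1)$ of $\mathbf 1v$, where $v$ is any one of its rows. Since $\det(I-\mathbf 1v)=1-v\mathbf 1$, every initial state satisfies
$$\mathbb E[e^{-sZ_n/b_n}]=1-\Phi_n(s/b_n)+o(1)\to1-e^{-E_1(s)}.$$
By (1), the limit has tail $\rho$. It does not depend on the initial state, so the Markov renewal property gives the joint convergence to independent variables. □

### 4.4 Examples

For identical exponential timers of rate $\mu$, the miss rate is asymptotic to $e^{-\gamma}\mu/\ln n$ for every irreducible MAP. Treating every miss process as Poisson would give $(m_0+n/\mu)^{-1}$, which is too small by a factor of order $n/\ln n$.

Some hypotheses on the timers are necessary. If all timers are bounded by a constant, a request that follows a longer gap passes every cache, and the miss rate need not vanish. Also, case (B) has no analogue for $\Sigma$ in the same generality: periodic requests stay periodic under the deterministic $\Sigma$ timers $T_k=k$.

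## 5 Lines of LRU Caches

**Theorem 2 (LRU Threshold).** *Consider the LRU line of Definition 3.*

*(a) If $\theta\ge e^{-\gamma}$, then $M_n\to0$.*

*(b) If $\mathbb E[\lambda te^{-\lambda t}]\ge\theta$ for some $t>0$, then $M_n\ge\mathbb E[\lambda e^{-\lambda t}]/\mathbb E[\lambda]$ for all $n$.*

*(c) If $\lambda$ is constant, then $M_n\ge1-e^\gamma\theta$ for all $n$. In this case $M_n\to0$ if and only if $\theta\ge e^{-\gamma}$.*

Parts (b) and (c) compare the line with a single edge cache.

The bound in (b) is the miss probability of one LRU cache holding the fraction $\mathbb E[1-e^{-\lambda t}]$. For the smallest admissible $t$, this fraction is $(1+o(1))\theta$ as $\theta\downarrow0$. Thus, for a fixed popularity law and small caches, a vanishing relative enlargement of the first cache replaces all the others.

For $\theta<e^{-\gamma}$, the bound in (c) is the miss probability of one cache holding the fraction $e^\gamma\theta$. By (a), no smaller factor works for all $\theta$.

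### 5.1 The Equivalent Timers

Define a line of deterministic $\mathcal R$ caches recursively. Let $u_k(t)$ be the stationary probability that an object of random rate has a miss at $C_k$ in a given window of length $t$. For $k=0$, count its requests. Then
$$u_k(t)=\mathbb E\Bigl[\frac1{m_k}\int_0^t(1-F_k(x))\,dx\Bigr].$$
Here $F_k$ is a distribution function, and both $F_k$ and $m_k$ depend on $\lambda$.

The function $u_k$ increases continuously and strictly from $0$ to $1$. Define $T_{k+1}$ by
$$u_k(T_{k+1})=\theta. \tag{9}$$
Since $u_k\le u_{k-1}$, the timers are nondecreasing.

**Lemma 7 (Large Catalogue).** *The limit $M_n$ exists and equals $\mathbb E[1/m_n]/\mathbb E[\lambda]$.*

The proof, in Appendix B.1, iterates the usual law of large numbers argument for one cache. We claim no novelty for that argument.

For Poisson requests, $H_0(dx)=(1-e^{-\lambda x})\,dx/x$. All gaps under $F_n$ exceed $T_n$. Together with (4) and (5), this gives
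$$H_n\le H_0,\qquad H_n(0,T_n]=0,\qquad \ln(\lambda m_n)=(H_0-H_n)(0,\infty). \tag{10}$$

*Proof of Theorem 2(a).* By (10),
$$m_n\ge\lambda^{-1}e^{\operatorname{Ein}(\lambda T_n)}=T_n\,e^{\gamma+E_1(\lambda T_n)}.$$
So $M_n\to0$ if $T_n\to\infty$. If instead $T_n\uparrow T<\infty$, then
$$\theta\le T_{n+1}\mathbb E[1/m_n]\le\frac{T_{n+1}}{T_n}\,\mathbb E\bigl[e^{-\gamma-E_1(\lambda T_n)}\bigr].$$
The right side tends to a limit strictly below $e^{-\gamma}$, contrary to the hypothesis. □

*Proof of Theorem 2(b).* Put $T_0=0$ and suppose that $T_n\le t$. A request that follows an input gap longer than $t$ misses in $C_1,\dots,C_n$. Such requests have rate $\lambda e^{-\lambda t}$, and a window of length $t$ contains at most one. Hence $u_n(t)\ge\mathbb E[\lambda te^{-\lambda t}]\ge\theta$, and $T_{n+1}\le t$. By induction, these requests miss everywhere. □

### 5.2 Equally Popular Objects

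Take $\lambda=1$, so that $M_n=1/m_n$. The bound in (c) is trivial for $\theta\ge e^{-\gamma}$.

If $\theta\le1/e$, choose $t\le1$ with $te^{-t}=\theta$. Since $e^t\le1+(e-1)t\le1+e^\gamma t$, part (b) gives $M_n\ge e^{-t}\ge1-e^\gamma\theta$.

Now let $1/e<\theta<e^{-\gamma}$, and put $\eta=-\gamma-\ln\theta>0$. The difficulty is that the terms $l\ge2$ in (4) erase harmonic measure beyond the current timer. This frees capacity and lets the next timer grow. We control the feedback with a potential.

Let $\ell_n(t)$ be the mass that the positive measure $dx/x-H_n(dx)$ gives to $(t,\infty)$. By (10), for every $t>0$,
$$0\le\ell_n(t)=\eta+\ln\frac{\theta m_n}t+H_n(0,t]. \tag{11}$$
Define
$$W_n=\eta T_n+\int_{T_n}^\infty\ell_n(t)\,dt.$$
We will use (9) in the form
$$\theta m_n=\int_0^{T_{n+1}}(1-F_n(x))\,dx\ \ge T_n. \tag{12}$$
Let $q_n=F_n(T_{n+1})$ be the hit probability of $C_{n+1}$.

**Lemma 8 (Decrease of the Potential).** *If $n\ge1$ and $q_n\le1/3$, then $W_{n+1}\le W_n$.*

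*Proof.* Write $F=F_n$, $q=q_n$, $S=T_n$, $T=T_{n+1}$ and $\nu=H_n-H_{n+1}$. Then
$$W_n-W_{n+1}=\int_S^T(\ell_n(t)-\eta)\,dt-\int(x-T)^+\nu(dx). \tag{13}$$
Rescale time so that $T=1$. The bound $F(dx)\le H_n(dx)\le dx/x$ is unchanged. It gives $F(t)\ge q+\ln t$ for $t\le1$.

Put $\delta=1-S$, $\alpha=\int_0^1F(t)\,dt$ and $y=1-e^{-q}$. The last inequality gives
$$\delta\ge y,\qquad q-y\le\alpha\le q\delta.$$

*The first term of (13).* By (12), $\theta m_n=1-\alpha$. By (11) and $H_n(0,t]\ge F(t)$, the term is at least
$$G(\delta,\alpha)=L(\delta)+\alpha+\delta\ln(1-\alpha),$$
where
$$L(\delta)=\delta+(1-\delta)\ln(1-\delta)\ge\frac{\delta^2}2+\frac{\delta^3}6.$$

The function $G$ increases in $\delta$ when $\delta\ge\alpha$, and in $\alpha$ when $\alpha+\delta\le1$. Lower $\delta$ to $\max(y,\alpha)\le1/3$, then $\alpha$ to $q-y$, and then $\delta$ to $y$. This shows that $G(\delta,\alpha)\ge G(y,q-y)$.

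Here $y\le0.284$ and $y^2/2+y^3/3\le q-y\le0.05$. Hence
$$G(y,q-y)\ge\frac{y^2}2+\frac{y^3}6+\Bigl(\frac{y^2}2+\frac{y^3}3\Bigr)(1-1.06y)\ge0.96\,y^2.$$

*The second term of (13).* For $x_1,\dots,x_l\in[0,1]$,
$$\Bigl(\sum x_i-1\Bigr)^+\le\sum x_i-1+\prod(1-x_i).$$
Integrate each $x_i$ against $F$ on $[0,1]$ and use (4). With $z=(q-\alpha)/(1-q)$, the term is at most
$$\sum_{l\ge1}\frac{l(q-\alpha)q^{l-1}-q^l+\alpha^l}l=z-\ln(1+z)\le\frac{z^2}{2+z}.$$
Since $z\le y/(1-q)$, this is at most
$$\frac{y^2}{(1-q)(2-2q+y)}\le0.93\,y^2.$$
The last step holds because the denominator decreases in $q$ and exceeds $1.077$ at $q=1/3$. Thus (13) is nonnegative. □

The hypothesis of Lemma 8 is supplied by the potential itself, as we prove in Appendix B.2.

**Lemma 9 (Small Hit Probabilities).** *We have $W_1<e^{-\gamma}$. If $n\ge1$ and $W_n\le W_1$, then $q_n\le1/3$.*

*Proof of Theorem 2(c).* Lemmas 8 and 9 give $W_n\le W_1<e^{-\gamma}$ by induction. Put $\mu=\theta m_n\ge T_n$. By (11),
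$$W_n\ge\eta T_n+\int_{T_n}^{\mu e^\eta}\Bigl(\eta+\ln\frac\mu t\Bigr)dt=\mu e^\eta-T_n\Bigl(1+\ln\frac\mu{T_n}\Bigr)\ge\mu(e^\eta-1).$$
The right side equals $m_n(e^{-\gamma}-\theta)$. Hence $M_n=1/m_n\ge1-e^\gamma\theta$. Together with (a), this also proves the threshold statement. □

## 6 Conclusion

The exponentially large MAP that describes a long line of TTL caches has a simple limit. For regular Markovian requests and gradual lines, the miss process is asymptotically a renewal process with Dickman gaps, and its rate is set by the largest TTL alone. The mean $e^\gamma$ of that law also governs large LRU caches under Poisson requests. For equally popular objects, it is the exact worst-case factor by which an edge cache must grow to replace a line of any length.

Our results do not cover general stationary requests, or networks in which fresh traffic joins at every level. For unequal popularities, Theorem 2 bounds the threshold but does not determine it.

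## Appendix A. Proofs of Section 4

### A.1 Proof of Lemma 2

Suppose that $p_k(y)\le1/2$, and put $f(x)=2^{-x/y}\mathbf 1\{x\le4y\}$. At a stage $l>k$, a chain at $x\le4y$ jumps with probability at least $a_l(4y)$. The jump exceeds $y$ with conditional probability at least $1/2$, and then $f$ is at least halved. Therefore
$$p_n(4y)\le16\exp\Bigl(-\frac14\sum_{k<l\le n}a_l(4y)\Bigr). \tag{14}$$

Next, for fixed $0<\varepsilon<1$,
$$\sum_{n(z)<l\le n(2z)}a_l((2-\varepsilon)z)\to\infty\qquad(z\to\infty). \tag{15}$$
To see this, divide $[(2-\varepsilon/2)z,2z]$ into $r$ equal parts with endpoints $z_0<\dots<z_r$. With probability tending to $1$,
$$(2-\varepsilon)z<T^*_{n(z_0)}<\dots<T^*_{n(z_r)}.$$
Then at least $r$ timers in the range of (15) exceed $(2-\varepsilon)z$. Since $r$ is arbitrary, (15) follows.

By (14) and (15), for all $z$ beyond some $z_*$,
$$p_{n(z)}(y)\le\tfrac12\quad\Longrightarrow\quad p_{n(2z)}(\min(4y,z))\le\tfrac12.$$
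Start from $y_0>0$ with $p_0(y_0)\le1/2$, and from any $z\in[z_*,2z_*)$. The value of $y$ quadruples while $z$ doubles, until $y=z/2$. Hence $p_{n(z)}(z/2)\le1/2$ for all large $z$.

Apply (14) and (15) once more, with $4y=(2-\varepsilon)z$, to get $p_{n(2z)}((2-\varepsilon)z)\to0$. Finally take $2z=b_n$ and use $n(b_n)\le n$. □

### A.2 Proof of Lemma 3

For a positive kernel $Q$, let $\|Q\|$ be the largest mass of a row, and let $\|Q\|_1$ be the largest first moment of a row. Then $\|Q^{*l}\|_1\le l\|Q\|^{l-1}\|Q\|_1$. All sums over $k$ below start at a sufficiently large fixed index.

*Step 1: unusually long timers.* Put $e_k=\mathbb E[T_k^2;\,T_k>1.5b_k]/b_k$. With $T^*=T^*_{n(1.2z)}$, independence and $L^2$ convergence give
$$\sum_{n(z)\le k<n(1.2z)}e_k\le\frac{\mathbb E[(T^*)^2;\,T^*>1.5z]}{z\,\mathbb P(T^*\le1.5z)}=o(z).$$
Summing over geometrically increasing $z$ yields
$$e_k=o(b_k),\qquad\sum_{k\le n}e_k=o(b_n). \tag{16}$$

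*Step 2: first hits.* The first moment of row $i$ of $B_k$ is $\mathbb E_i[Z_{k-1};\,Z_{k-1}\le T_k]$. The event $Z_{k-1}>1.5b_k$ contributes at most $e_k$.

On the remaining event the chain jumps. By Lemma 2, the jump exceeds $b_k/2$ with conditional probability at least $1/2$. For $k\le n$, such a jump increases $\min(Z,2b_n)$ by at least $b_k/2\ge Z_{k-1}/3$. The total increase is at most $2b_n$, so these contributions sum to at most $12b_n$ for each row. Hence
$$\sum_{k\le n}\|B_k\|_1=O(b_n). \tag{17}$$

*Step 3: further hits.* We show that
$$\|A_k\|\to0,\qquad\|A_k-B_k\|_1\le o(1)\|B_k\|_1+4e_k. \tag{18}$$

Suppose first that $C_k$ has an $\mathcal R$ timer, and put $r_k=\|a_k^{\mathcal R}F_{k-1}\|$. In case (A),
$$r_k\le p_{k-1}(b_k/2)+\mathbb P(\bar T_k\ge b_k/2)\to0.$$

In case (B), only gaps in $I_k=(b_{k-1},b_k]$ contribute to $r_k$. By (4) and Lemma 1(c),
$$F_{k-1}(j;I_k,j)\le H_{k-1}(I_k)\le H_1(I_k)\to0.$$
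Applying (3) to each set $I_k\times\{j\}$ gives $r_k\to0$ again.

Now use (2), together with $a_k^\Sigma(S_l)\le a_k^\Sigma(X_t)$ for $t\le l$. We get
$$\|A_k\|\le\sum_{l\ge1}r_k^l,\qquad\|A_k-B_k\|_1\le\|B_k\|_1\sum_{l\ge2}l\,r_k^{l-1},$$
which proves (18) for these caches.

Suppose next that $C_k$ is a $\Sigma$ cache, so that (A) holds. Put $r=p_{k-1}(0.75b_k)\to0$. Then $\|B_k\|\le r+\mathbb P(T_k\ge0.75b_k)\to0$.

If $l\ge2$ and $S_l\le T_k\le1.5b_k$, all gaps except a largest one are at most $0.75b_k$. The largest gap is at most $T_k$ and at least $S_l/l$. Summing over its position, these hits contribute mass at most $lr^{l-1}$ and first moment at most $l^2r^{l-1}\|B_k\|_1$.

If $T_k>1.5b_k$ and $r\le1/2$, the conditional mean number of requests in $(0,T_k]$ is at most
$$2\Bigl(1+\frac{T_k}{0.75b_k}\Bigr)\le\frac{4T_k}{b_k}.$$
These hits contribute mass at most $4e_k/b_k$ and first moment at most $4e_k$. This completes the proof of (18).

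*Step 4: the decomposition.* Choose $k_0$ so large that the estimates above apply and $\|A_k\|<1/2$ for $k>k_0$. By Lemma 1(a),
$$H_{k-1}-H_k=\sum_{l\ge1}\frac{(-1)^{l+1}}l\operatorname{tr}A_k^{*l}.$$
Put $\Gamma_n=\sum_{k_0<k\le n}\operatorname{tr}B_k$, and let $\Delta_n$ collect the remaining terms. By (16), (17) and (18),
$$\int x\,|\Delta_n|(dx)\le d\sum_{k_0<k\le n}\bigl(\|A_k-B_k\|_1+2\|A_k\|\,\|A_k\|_1\bigr)=o(b_n).$$
Finally, with $x=(1+\varepsilon)b_n$,
$$\Gamma_n(x,\infty)\le d\sum_{k\le n}\mathbb P(T_k>x)\le-d\ln\mathbb P(T_n^*\le x)\to0.\qquad\square$$

## Appendix B. Proofs of Section 5

### B.1 Proof of Lemma 7

Drive the stationary LRU line and the TTL line of (9) by the same requests. In the TTL line the objects are independent and identically distributed. We claim that, on every bounded interval, the expected fraction of objects whose misses at $C_k$ differ in the two lines tends to $0$. This is trivial for $k=0$.

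Assume the claim for $k$. By the law of large numbers, the fraction of objects requested at the LRU cache $C_{k+1}$ during $(t-s,t)$ converges in probability to $u_k(s)$. By monotonicity in the endpoints and continuity of $u_k$, the convergence is uniform for bounded $s$ and $t$.

Since $u_k$ is strictly increasing, the following two statements hold throughout a bounded interval, with probability tending to $1$.

- A request is a hit if the same object was requested at $C_{k+1}$ within the last $T_{k+1}-\varepsilon$ time units.
- A request is a miss if the object was not requested there within the last $T_{k+1}+\varepsilon$ time units.

The gaps of the TTL line have densities, so the rate of the remaining requests tends to $0$ with $\varepsilon$. This proves the claim for $k+1$.

In both lines, the miss counts of the objects are bounded by their request counts, which are identically distributed and integrable. The claim therefore implies convergence of the miss rates. □

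### B.2 Proof of Lemma 9

*The initial potential.* Write $T=T_1=-\ln(1-\theta)$, so that $m_1=e^T$. By (4), the measure $dx/x-H_1(dx)$ has first moment
$$1+e^T\int_0^Txe^{-x}\,dx=e^T-T.$$
It equals $dx/x$ on $(0,T]$. Hence $\int_T^\infty\ell_1(t)\,dt=e^T-2T-T\ell_1(T)$, and (11) gives
$$W_1=e^T-2T-T\ln\frac{e^T-1}T\le e^T-2T-\frac{T^2}2=:w(\theta).$$
The function $w$ decreases on $[1/e,e^{-\gamma}]$, and $w(1/e)<0.560<e^{-\gamma}$. This proves the first claim.

*A large hit probability requires a large potential.* Suppose that $q_n>1/3$. Write $F=F_n$ and $S=T_n$, and choose $t_0<T_{n+1}$ with $F(t_0)=1/3$. Put
$$v=\int_0^{t_0}F(t)\,dt,\qquad\mu=t_0-v.$$
By (12), $\mu\le\theta m_n$.

Every miss of $C_n$ is a request preceded by a silence longer than $T_1$. So $F$ has density at most $e^{-T_1}=1-\theta$, and
$$v\ge\frac1{18(1-\theta)},\qquad\mu-S=\int_S^{t_0}(1-F(t))\,dt\ge\frac5{18(1-\theta)}. \tag{19}$$

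Let $t_1=\mu e^{\eta+1/3}$. By convexity, $\int_0^{t_1}F(t)\,dt\ge v+(t_1-t_0)/3$. Integrating (11) over $[S,t_1]$ gives
$$\begin{aligned}
W_n&\ge\eta S+\int_S^{t_1}\Bigl(\eta+\ln\frac\mu t+F(t)\Bigr)dt\\
&\ge\mu\Bigl(e^{\eta+1/3}-\frac43\Bigr)+\frac{2v}3+\Bigl(\mu-S-S\ln\frac\mu S\Bigr).
\end{aligned}$$
The last bracket equals $\mu L(1-S/\mu)$, which is at least $(\mu-S)^2/(2\mu)$. Apply the arithmetic-geometric mean inequality to the first and last terms, and use (19). With $\beta=e^{1/3-\gamma}$, we obtain
$$(1-\theta)W_n\ge R(\theta):=\frac1{27}+\frac5{18}\sqrt{2\Bigl(\frac\beta\theta-\frac43\Bigr)}.$$

*Comparison.* We have $R(e^{-\gamma})>0.135$ and
$$-R'(\theta)=\frac{5\beta}{18\sqrt{2(\beta\theta^3-4\theta^4/3)}}\ge1.18,$$
since the denominator is largest at $\theta=9\beta/16$. On $[1/e,e^{-\gamma}]$, $R$ therefore lies above the line $0.135+1.18(e^{-\gamma}-\theta)$. This line exceeds $0.363$ at $1/e$ and equals $0.135$ at $e^{-\gamma}$.

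The function $(1-\theta)w(\theta)$ is convex, because its derivative $T+T^2/2-2$ is increasing. It is below $0.354$ at $1/e$ and below $0.129$ at $e^{-\gamma}$, so it lies below the same line. Thus $q_n>1/3$ implies $W_n>w(\theta)\ge W_1$. □
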